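# Nearly optimal semidefinite formulations of the trust region subproblem with non-intersecting linear constraints in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended trust region subproblem (eTRS) minimizes a nonconvex quadratic over the unit ball of $\mathbb R^n$ cut by $m$ linear inequalities. When no two of the constraints intersect inside the ball, Burer and Yang showed that a relaxation with $\Theta(m^2)$ constraints describes the lifted convex hull of the feasible set. This paper determines, for every fixed $n\ge2$ and up to logarithmic factors, how small an exact description can be. The hull always has a semidefinite formulation of size $O(\sqrt m\,\log^\gamma m)$, where $\gamma$ is an absolute constant, and generic instances require size $\Omega(\sqrt m)$. Here size is the dimension of the underlying cone. The upper bound needs no quantitative separation of the constraints. It follows from a theorem that handles all products of any fixed number of non-intersecting constraints at once.

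**Keywords** Trust-region subproblem · Semidefinite programming · Extended formulations · Nonconvex quadratic programming

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 52A27

## 1 Introduction

The *extended trust region subproblem* asks for the minimum of an arbitrary quadratic over a ball in $\mathbb R^n$ cut by $m$ halfspaces:

$$\min_x\left\{x^TQx+c^Tx\;:\;\|x\|\le1,\quad \ell_i(x):=b_i-a_i^Tx\ge0\ \ (i=1,\dots,m)\right\}.\qquad(T_m)$$

Let $\mathcal F(T_m)$ be its feasible set. The objective is linear in $(x,xx^T)$, so all instances with this feasible set become convex problems once we can describe the *lifted convex hull*

$$\mathcal C(T_m):=\operatorname{conv}\{(x,xx^T):x\in\mathcal F(T_m)\}.$$

Sturm and Zhang [15] gave an exact relaxation for $m=1$. Ye and Zhang [17] and Burer and Anstreicher [5] treated two parallel constraints, and [5] also showed that the natural relaxation can fail when two constraints intersect inside the ball. Burer and Yang [6] then proved that, for any number of non-intersecting constraints, $\mathcal C(T_m)$ is the solution set $\mathcal F(R_m)$ of

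$$\begin{aligned}&X\succeq xx^T,\qquad \operatorname{trace}(X)\le1,\\&\|b_ix-Xa_i\|\le b_i-a_i^Tx&&(1\le i\le m),\\&b_ib_j-b_ja_i^Tx-b_ia_j^Tx+a_i^TXa_j\ge0&&(1\le i<j\le m).\end{aligned}\qquad(R_m)$$

The last two lines are the SOC-RLT and RLT constraints. They linearize $\ell_i(x)(1-u^Tx)\ge0$ for unit vectors $u$, and $\ell_i(x)\ell_j(x)\ge0$.

A single instance can also be solved by enumerating faces [3]. A description of the hull does more: it serves all objectives, it can be placed inside a larger model, and its dual describes all quadratics that are nonnegative on $\mathcal F(T_m)$. We therefore ask how large such a description must be. A *formulation* of a convex set $C$ is a representation

$$C=\{u:\ (u,Y_1,\dots,Y_N)\in\mathcal A\text{ for some }Y_1,\dots,Y_N\succeq0\},$$

where $\mathcal A$ is an affine subspace. Its *size* is the total dimension $\sum_l d_l(d_l+1)/2$ of the blocks, where $d_l$ is the order of $Y_l$. A linear inequality is a block of order one. For fixed $n$, the system $(R_m)$ has size $\Theta(m^2)$.

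Smaller formulations are known in the plane, where the non-intersecting case includes all polygons inscribed in a circle. Triangulating a polygon gives a formulation of its lifted hull of size $O(m)$ [1]. For the polygon itself, that is, for linear objectives only, Shitov [13] proved the bound $O(m^{2/3})$. Kwan, Sauermann and Zhao [12] improved this to $O(\sqrt m)$ for inscribed polygons, which matches a counting bound of the kind introduced in [9]. We know of no published sublinear bound for the lifted hull, even when $n=2$.

We prove that, for every fixed $n$ and all non-intersecting constraints, $\mathcal C(T_m)$ has a formulation of size

$$O(\sqrt m\,\log^\gamma m)$$

whose blocks have order bounded in terms of $n$. For large $m$, an exact convex reformulation thus needs far fewer inequalities than the nonconvex problem itself. We also show that size $\sqrt{nm}-n-1$ is necessary for generic data, so the exponent $1/2$ is the right one. In the last section we allow constraints that intersect with bounded overlap, and we give an application to cyclic polytopes.

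These are existence results. The constants grow quickly with $n$, we do not optimize $\gamma$, and we claim no faster algorithm for a single instance.

## 2 Shitov's construction revisited

We first recall the idea behind the bounds of [12,13] and explain why it does not cover the RLT constraints. This section is informal and is not used in the proofs.

To obtain a small formulation, it suffices to write all the defining inequalities as nonnegative combinations of a few nonnegative functions, called generators. Suppose that $m$ inequalities are arranged in $\sqrt m$ groups of $\sqrt m$, and that each group is close to tight only on its own cell. Define a generator $g_q$ that agrees, on every cell, with a multiple of the $q$th inequality of that cell. Subtracting a multiple of $g_q$ from the $q$th inequality of any group leaves a function that vanishes on the group's cell. If the multiples can be chosen well, this function is positive with a margin on the other cells, and then a bounded number of further generators per cell account for it. The total is $O(\sqrt m)$.

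For the products $\ell_i\ell_j$, multiplying two such representations gives about $m$ generators. Grouping the products directly is no better, since there are about $m^2$ of them.

After a change of variables, $\ell_i$ becomes $p_i=D_i-r_i^2$, where $D_i$ is a sum of squares. For any function $U$ and constant $C$,

$$p_ip_j=D_i\,(p_j-U)+r_i^2\,(CU-p_j)+U\,(D_i-Cr_i^2).$$

Suppose that $U$ approximates $p_j$ within the factor $C$ and needs only polylogarithmically many generators. Then each term has just one expensive factor, and that factor depends on one index. The difficulty is that the last factor is negative near the $i$th constraint, and a point can be near arbitrarily many constraints of very different scales. Most of Sect. 4 is devoted to this difficulty.

## 3 Preliminaries

We use the weaker of the two non-intersection assumptions in [6], which lets constraints meet on the sphere.

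**Assumption 1** $\mathcal F(T_m)\neq\emptyset$, and no $x\in\mathcal F(T_m)$ with $\|x\|<1$ makes two linear constraints tight.

By [6, Proposition 3], the relaxation $(R_m)$ is then exact for every objective. Both sets below are compact and convex, so this gives:

**Lemma 1** *Under Assumption 1, $\mathcal C(T_m)=\mathcal F(R_m)$.*

Next we turn the constraints into disjoint balls. For an open ball $B_i\subset\mathbb R^n$ with center $c_i$ and radius $r_i$, write

$$D_i(y):=\|y-c_i\|^2,\qquad p_i:=D_i-r_i^2,\qquad\text{and put}\quad\Omega:=\mathbb R^n\setminus\textstyle\bigcup_iB_i.$$

**Lemma 2** *Suppose that Assumption 1 holds, no linear constraint is redundant, and $\mathcal F(T_m)$ is not a single point. Then there are a map $y\mapsto x(y)$ of $\mathbb R^n$ onto the unit ball and a function $\zeta_0>0$ such that $\zeta_0(y)\ell(x(y))$ is a quadratic polynomial for every affine $\ell$. For $\ell=\ell_i$ it is a positive multiple of $p_i$, where the balls $B_i$ are pairwise disjoint.*

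*Proof* The feasible set meets the open unit ball, so by Assumption 1 some $\bar x$ satisfies all constraints strictly. Consider the part of the hyperplane $\ell_i=0$ in the open ball. Its feasible points form a relatively closed set, which is nonempty by non-redundancy and relatively open by Assumption 1. Hence all its points are feasible, and they satisfy the other constraints strictly. It follows that no $x$ in the unit ball violates two constraints, as one sees at the later of the two crossings on the segment from $\bar x$ to $x$.

Let $L$ be a linear automorphism of the second-order cone with $L(1,0)=(1,\bar x)$. Put $(\zeta_0,\zeta):=L(1+\|y\|^2,2y)$ and $x(y):=\zeta/\zeta_0$. This map is onto the unit ball, and

$$\zeta_0(y)\,\ell(x(y))=\ell(\bar x)(1+\|y\|^2)+(\text{a linear function of }y).$$

For $\ell=\ell_i$ the leading coefficient is positive and the function takes negative values, so it is a positive multiple of some $p_i$. The ball $B_i$ is the set where $\ell_i(x(y))<0$, so the balls are disjoint. □

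From now on we fix $n\ge1$ and an integer $k\ge2$, which will bound the number of factors in a product, and we let $m\ge2$. Constants may depend on $n$ and $k$. We write *polylog* for $O(\log^\gamma m)$ with $\gamma$ depending only on $k$.

By Assouad's theorem [2], $\mathbb R^n$ with the metric $\|y-z\|^{1/2}$ has a bi-Lipschitz embedding in a Euclidean space of finite dimension. We therefore fix a map $\xi$ and a constant $C_\xi$, depending only on $n$, with

$$\|y-z\|\le\|\xi(y)-\xi(z)\|^2\le C_\xi\|y-z\|\qquad(y,z\in\mathbb R^n).\tag{1}$$

A *multiplier* is a sum of squares of polynomials of bounded degree in $(y,\xi(y))$. A family of functions on $\Omega$ is *generated* by nonnegative functions $g_1,\dots,g_N$ if every member equals $\sum_l\sigma_lg_l$ for some multipliers $\sigma_l$. The family is *cheap* if $N$ can be taken polylog, and *short* if $N$ can be taken to be $\sqrt m\cdot$polylog. These terms always refer to whole families, with one list of generators serving all values of the indices.

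Nonnegative combinations preserve both properties, and so do unions of polylog many families. A product of two cheap families is cheap, and a product of a cheap family and a short family is short. We write

$$f\preccurlyeq g\quad\text{if the family }g-f\text{ is short}.$$

Such relations can be added, chained, and multiplied by cheap functions. We take products only a bounded number of times, so degrees stay bounded.

A family of *tests* consists of convex combinations of indicator functions from one polylog list. If $H$ is a test, then $H$ and $1-H$ are cheap. If $H$ vanishes on a set, so does every indicator occurring in it.

The next lemma is the easy direction of the factorization theorems of [10,16].

**Lemma 3** *Let $\varphi:\Omega\to\mathbb R^D$, and let $\mathcal L$ be a family of affine functions such that $\{L\circ\varphi:L\in\mathcal L\}$ is short. Then $\varphi(\Omega)$ lies in a convex set on which every $L\in\mathcal L$ is nonnegative, and which has a formulation of size $\sqrt m\cdot$polylog with blocks of bounded order.*

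*Proof* Let $v(y)$ list the monomials whose combinations are squared in the multipliers. Put $Y_l(y):=g_l(y)v(y)v(y)^T$, and let $\mathcal A$ be the affine hull of the points $(\varphi(y),Y_1(y),\dots,Y_N(y))$. Each $L$ satisfies an identity $L(\varphi(y))=\sum_lA_l\bullet Y_l(y)$ with $A_l\succeq0$. The identity is affine, so it holds on all of $\mathcal A$. □

Functions that are positive with a margin need few generators. The following is an abstract form of the "lampshade" argument of [12].

**Lemma 4** *Let $\mathcal V$ be a space of dimension $D$ of functions on some set, and let $\sigma\ge0$ be a function on that set. All $f\in\mathcal V$ with $\sigma\le f\le\Gamma\sigma$ are nonnegative combinations of at most $(2\Gamma D+3)^D$ fixed nonnegative functions.*

*Proof* Such $f$ lie in the subspace of functions bounded by a multiple of $\sigma$, which we norm by $\inf\{C:|f|\le C\sigma\}$. Choose an Auerbach basis, so that the basis vectors and the coordinate functionals have norm one. Each $f$ is a convex combination of the vertices of its cube in the coordinate grid of step $1/D$. These vertices are within distance one of $f$, hence nonnegative. Their coordinates are at most $\Gamma+1/D$ in absolute value. □

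Finally, consider a translate of the system of half-open dyadic cubes. A *shell* is a dyadic cube, its *outer cube*, with at most one strictly smaller dyadic cube removed. The removed cube is its *hole*. Dyadic cubes are nested or disjoint, which gives the following fact:

$(*)$ If a shell meets a dyadic cube no larger than its outer cube, then it contains all but at most one of that cube's children.

The *depth* of an indexed family of sets is the largest number of them containing one point.

**Lemma 5** *Let a family of $O(m)$ shells have depth at most $d=O(\log m)$.*

*(i) It splits into $O(\log m)$ classes of pairwise disjoint shells.*

*(ii) There is a polylog list of indicators such that, for any two disjoint shells in the family, some indicator is $0$ on the first and $1$ on the second.*

*Proof* Order the shells by nondecreasing size of the outer cube. Choose two points in different children of a shell's outer cube. By $(*)$, every later shell that meets this shell contains one of the two points. So there are at most $2d$ such later shells, and greedy coloring in reverse order proves (i).

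For (ii), activate each shell independently with probability $1/(8d)$ and give it a random bit. Let $\chi(y)$ be the bit of the last active shell containing $y$, or $0$ if there is none. Given two disjoint shells, with probability at least $1/(512d^2)$ both are active, both have the required bits, and no later shell meeting either is active. Hence $O(d^2\log m)$ independent trials serve all pairs with positive probability. □

## 4 The result

Throughout this section, $B_1,\dots,B_m$ are pairwise disjoint open balls. Our goal is to show that the products of at most $k$ of the $p_i$ are short. Proposition 1 treats functions that depend on one index, and Proposition 2 combines such functions.

**Proposition 1** *Fix $\Gamma\ge1$ and $d\in\{1,2\}$. Let $\{Z_s\}$ be $O(m)$ shells of depth $O(\log m)$. Let $M_s$ be multipliers with $\mu_s/\Gamma\le M_s\le\Gamma\mu_s$, where*

$$\mu_s(y)=\prod_{l=1}^d\big(\|y-w_s\|+h_{sl}\big),\qquad w_s\in Z_s,\quad0\le h_{sl}\le\Gamma\operatorname{diam}Z_s.$$

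*Then there are tests $H_s$, vanishing on $Z_s$, with the following property. Let $\Omega'\subseteq\Omega$, and let functions $f_s$ from one space of bounded dimension be given for some or all $s$. Suppose that $|f_s|\le\Gamma M_s$ on $\Omega'$ and $f_s\ge0$ on $\Omega'\cap Z_s$.*

*(a) If $f_s\ge M_s/\Gamma$ on $\Omega'\setminus Z_s$, then $f_s\mathbf 1_{\Omega'}$ is short.*

*(b) If $f_s\ge-\eta M_s$ on $\Omega'$, where $1/\Gamma\le\eta\le\Gamma$, then $(f_s+16\eta M_sH_s)\mathbf 1_{\Omega'}$ is short.*

*Proof* By Lemma 5(i) we may assume that the shells are pairwise disjoint. Enlarge the function space to a space $\mathcal V$ of bounded dimension containing all $M_s$, and put $f_s:=M_s$ where no $f_s$ is given. Let $\tau:=\lceil\sqrt m\rceil$, and let $\lambda\ge60$ be a constant, chosen below in terms of $\Gamma$. In this proof $B(o,\rho)$ is a closed ball, and $\asymp$ and $\lesssim$ hide factors depending only on $\Gamma$.

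*Step 1: groups.* We use a greedy clustering similar to that of [7]. While at least $\tau$ shells remain, choose a smallest ball $B(o,\rho)$ containing $\tau$ of them. Remove these $\tau$ shells as a *group*, and set aside all other remaining shells that meet $B(o,\lambda\rho)$.

Only $O(\tau)$ shells are set aside each time. Those of diameter at most $\rho/4$ lie in $O(1)$ balls of radius $\rho/2$, each containing fewer than $\tau$ of them by minimality. By $(*)$, applied to cubes of diameter in $(\rho/8,\rho/4]$, there are only $O(1)$ larger ones.

One such round therefore groups a constant fraction of the shells. We repeat on the ungrouped shells. After $O(\log m)$ rounds fewer than $\tau$ are left over, and there are $O(\sqrt m)$ groups in total.

Fix a round, with groups $1,\dots,T$ in order of creation and balls $B(o_t,\rho_t)$. Define

$$O_t:=B(o_t,\lambda\rho_t/2)\setminus\bigcup_{v<t}B(o_v,\lambda\rho_v/2),\qquad\Delta_t:=O_t\cap B(o_t,2\rho_t),$$

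and let $\Delta_0$ be the complement of $\Delta_1\cup\dots\cup\Delta_T$. These *cells* $\Delta_t$ partition $\mathbb R^n$. A shell $Z_s$ of group $u$ avoids $B(o_t,\lambda\rho_t)$ for $t<u$, so $Z_s\subseteq\Delta_u$. Moreover,

$$\mu_s\lesssim\rho_u^d\ \text{ on }B(o_u,2\rho_u),\qquad\mu_s\asymp\|y-o_u\|^d\ \text{ elsewhere}.\tag{2}$$

For $t<u$, each factor of $\mu_s$ is $1$-Lipschitz and exceeds $\lambda\rho_t$ at $o_t$. Hence

$$\mu_s\asymp\mu_s(o_t)\ \text{ on }B(o_t,\lambda\rho_t/2),\qquad\mu_s\le\mu_s(o_t)\Big(\frac{3\|y-o_t\|}{\lambda\rho_t}\Big)^d\ \text{ elsewhere}.\tag{3}$$

*Step 2: scalings.* Fix $q\le\tau$, and write $\mu^t$ for $\mu_s$ when $Z_s$ is the $q$th shell of group $t$. Put $\delta:=1/(18\Gamma^4)$. We construct $\alpha_t>0$, depending on $q$, such that

$$\alpha_t\mu^t\le\delta\,\alpha_u\mu^u\quad\text{on }\Delta_t\qquad(u\ne t).\tag{4}$$

Set $\alpha_T:=1$. Suppose that (4) holds among the indices greater than $t$. Define

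$$g:=\min_{u>t}\alpha_u\mu^u,\qquad\alpha_t:=\lambda^{-1/2}g(o_t)/\rho_t^d.$$

By (2) and (3), $\alpha_t\mu^t\lesssim\lambda^{-1/2}g$ on $\Delta_t$. For $u>t$, the cell $\Delta_u$ avoids $B(o_t,\lambda\rho_t/2)$, and on it

$$\alpha_u\mu^u=g\lesssim\lambda^{1/2-d}\alpha_t\|y-o_t\|^d\lesssim\lambda^{-1/2}\alpha_t\mu^t.$$

Thus (4) follows for $\lambda$ large enough.

*Step 3: shapes.* We claim that there is a list of $O(T)$ pairs, each a subset of one cell together with a function, having the following property. For $Z_s$ in group $u$, the complement of $\Delta_u$ is partitioned into listed sets, on each of which $\mu_s$ is $\asymp$ a positive multiple of the paired function.

For $t<u$, use $(\Delta_t,1)$ and $(O_t\setminus\Delta_t,1)$, by (3). The remaining part of $\Delta_0$ avoids $B(o_u,2\rho_u)$, and we pair it with $\|y-o_u\|^d$.

For $t>u$ we have $\mu_s\asymp\|y-o_u\|^d$ on $\Delta_t$. If $\|o_u-o_t\|>4\rho_t$, the pair $(\Delta_t,1)$ works. To handle the other case, define the *parent* of a group $v$ as the least $t'>v$ with $\|o_v-o_{t'}\|\le5\rho_{t'}$, if there is one. By construction,

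$$\lambda\rho_v\le\|o_v-o_{t'}\|+\rho_{t'}\qquad(v<t').\tag{5}$$

So the radius grows at least tenfold from a group to its parent.

Now let $\|o_u-o_t\|\le4\rho_t$, and let $v$ be the last group before $t$ in the chain formed by $u$ and its ancestors. Summing a geometric series gives $\|o_u-o_v\|\le6\rho_v$. Then (5) gives $\rho_v\le\rho_t/10$, so $\|o_v-o_t\|\le5\rho_t$, and $t$ is the parent of $v$. On $\Delta_t$ we have $\|y-o_v\|\ge30\rho_v$, hence $\|y-o_u\|\asymp\|y-o_v\|$. It therefore suffices to list $(\Delta_t,\|y-o_v\|^d)$ whenever $t$ is the parent of $v$. This proves the claim.

*Step 4: generators.* Given a partition into $O(m)$ parts, label the parts by binary words of length $O(\log m)$, any two differing in at least a quarter of their positions. Random words will do. For a fixed part, the fraction of positions in which the label at $y$ differs from that part's label is a test. It vanishes on the part, and on each other part it is constant and at least $1/4$.

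For $Z_s$ in group $u$, let $H_s'$ be this test for $\Delta_u$ in the partition into cells. Let $H_s''$ be the test for $Z_s$ in the partition formed by all the shells and their complement. Put $H_s:=(H_s'+H_s'')/2$. For a leftover shell, take $H_s':=H_s''$. None of this depends on $\Omega'$ or the $f_s$.

Let $\theta:=0$ in case (a) and $\theta:=8\eta$ in case (b). From here on we work on $\Omega'$, extending generators by zero. The functions

$$F_s:=f_s+\theta M_s(H_s'+H_s'')$$

are nonnegative, and we must show that they are short. Those belonging to leftover shells are themselves taken as generators. For each round and each $q$, take the generator $g_q$ that is zero on $\Delta_0$ and equals $\alpha_tF_{s'}$ on $\Delta_t$, where $Z_{s'}$ is the $q$th shell of group $t$.

Let $Z_s$ be the $q$th shell of group $u$. Then $F_s-g_q/\alpha_u$ vanishes on $\Delta_u$. On another cell $\Delta_t$, with $\beta:=\alpha_t/\alpha_u$ (and $\beta:=0$ if $t=0$), it equals

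$$\big[f_s+\theta M_sH_s'-\beta(f_{s'}+\theta M_{s'})\big]+\theta M_sH_s''+\beta\theta M_{s'}(1-H_{s'}'').$$

The last two terms need polylog generators per cell. Since $H_s'$ is constant on $\Delta_t$, the bracket agrees there with a member of $\mathcal V$. Its first two terms sum to between $M_s/\Gamma$ and $9\Gamma M_s$. By (4), the rest of it is at most $9\Gamma^3\delta M_s=M_s/(2\Gamma)$ in absolute value. So the bracket is $\asymp\mu_s$. By Step 3 and Lemma 4, all brackets of the round together need $O(T)$ generators. Summing over the rounds completes the proof. □

We now attach shells to the balls. Three constants are chosen in this order: a small $\epsilon\le1/256$, specified in the proof of Proposition 2; then a large $\Lambda\ge12$; and finally one $\Gamma$ large enough for every use of Proposition 1.

We use shifted grids as in [8]. Let $q:=2kn+1$, and translate the dyadic system by $(a/q)2^b(1,\dots,1)$ for $a=0,\dots,q-1$, with $b$ a large integer. Since $q$ is odd, the $q$ grids of any one side length up to $2^b$ are evenly spaced in each coordinate. For ball $i$, consider the dyadic side length in $(2q\Lambda r_i,4q\Lambda r_i]$. In all but at most $n$ of the systems, one cube $K_i$ of this side length contains the closed ball of radius $\Lambda r_i$ about $c_i$.

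Any $k$ balls thus have such cubes in a common system. We may therefore fix one system and consider only the set $I$ of indices for which $K_i$ exists. Note that $\operatorname{diam}K_i\le\kappa\Lambda r_i$, where $\kappa:=4q\sqrt n$.

The distinct cubes $K_i$ form a forest under inclusion. Link each non-leaf to a child with the most descendants. This splits the forest into *paths*, as in [14]. Let $P_i$ be the path containing $K_i$, and let $\operatorname{top}(P)$ be the largest cube of a path $P$. The *level* of $P$ is the number of top cubes strictly containing $\operatorname{top}(P)$. It is at most $\log_2m$, and top cubes of the same level are disjoint.

For each path $P$, choose a point $z_P$ on the boundary of a ball $B_i$ whose cube is the smallest in $P$. Then $z_P$ lies in $\Omega$ and in every cube of $P$. Put

$$N_P(y):=\|\xi(y)-\xi(z_P)\|^2.$$

For $i\in I$, write $P=P_i$ and $z=z_P$. Let $w_i$ be the point of $\partial B_i$ nearest to $z$, let $\nu_i$ be the outer unit normal there, and let $h_i:=\|z-w_i\|$. Then

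$$p_i=E_i+2r_i\,\nu_i^T(y-z),\qquad\text{where }E_i:=\|y-w_i\|^2+2r_ih_i.\tag{6}$$

Both $E_i$ and $M_i:=E_i+2r_iN_P$ are multipliers.

The *zone* $Z_i$ is $K_i$ minus the largest dyadic cube that contains $z$ and has diameter at most $h_i/\Lambda$. Nothing is removed if $h_i=0$. Two zones on the same path *cross* if they meet and neither contains the other. Let $Z_i^+$ be the union of $Z_i$ and all zones crossing it.

**Lemma 6** *For $\Lambda$ large enough, the following hold, with $P=P_i$.*

*(i) $0\le p_i\le M_i$ on $\Omega$. Also $w_i\in Z_i$, and $M_i$ is within a constant factor of $(\|y-w_i\|+h_i)(\|y-w_i\|+r_i)$.*

*(ii) Outside $Z_i$, we have $r_iN_P\le\epsilon E_i$ and $p_i\ge(1-4\epsilon)M_i$.*

*(iii) Outside $K_i$, we have $r_i^2\le\epsilon D_i/2$, $\ D_i+r_i^2\le3E_i$, and $M_i=O(D_i)$.*

*(iv) $Z_i^+$ is a shell in $\operatorname{top}(P)$. The zones, the sets $Z_i^+$ and the top cubes have depth $O(\log m)$.*

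*Proof* Part (i) follows from (1), (6), the bound $h_i\le\kappa\Lambda r_i$, and the fact that $\|y-z\|+h_i$ and $\|y-w_i\|+h_i$ are within a factor of two.

In the hole, $r_iN_P\le C_\xi r_ih_i/\Lambda\le C_\xi E_i/\Lambda$. Outside $K_i$ we have $\|y-w_i\|\ge(\Lambda-1)r_i\ge\Lambda r_i/2$. Hence $\|y-z\|\le(1+2\kappa)\|y-w_i\|$, and $r_iN_P\le2C_\xi(1+2\kappa)E_i/\Lambda$. These estimates give (ii) and (iii).

For (iv), fix $P$ and a point $y\ne z$ in $\operatorname{top}(P)$. Let $K$ be the smallest dyadic cube containing $y$ and $z$. If $P_i=P$ and $y\in Z_i$, then $K$ lies in $K_i$ but not in the hole, so

$$h_i/\Lambda<\operatorname{diam}K\le\kappa\Lambda r_i.$$

Thus $B_i$ contains a ball of radius $\operatorname{diam}K/(\kappa\Lambda)$ within distance $O(\operatorname{diam}K)$ of $z$. Comparing volumes leaves only $O(1)$ such $i$. The same bound holds at $z$, because the zones containing $z$ have no hole and so share other points.

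The dyadic cubes containing $z$ form a chain, and each zone on $P$ consists of consecutive rings of this chain, together with $z$ if it has no hole. So $Z_i^+$ is a shell. A zone crossing $Z_i$ contains the outermost or innermost ring of $Z_i$, so there are $O(1)$ of them. Hence the sets $Z_i^+$ on $P$ also have depth $O(1)$. Summing over the levels proves (iv). □

Proposition 1 now applies to the three families $(Z_i,M_i)$, $(Z_i^+,M_i)$ and $(\operatorname{top}(P),N_P)$. Let $H_i$ and $H_P$ denote the tests for the second and third families. We will often use part (a) in one particular way: for each indicator in a polylog list, we let $\Omega'$ be its support in $\Omega$ and consider only indices whose shells avoid that support.

The next lemma provides the approximation anticipated in Sect. 2. Split the $Z_j^+$ into classes by Lemma 5(i). For each class, define $\psi:\Omega\to[0,1]$ to be $p_j/M_j$ on each $Z_j^+$ of the class, with $0/0:=0$, and zero elsewhere. Using the function $\psi$ of the class of $j$, put

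$$J_j:=M_j\psi(1-H_j),\qquad G_j:=p_j-J_j,\qquad U_j:=M_jH_j.$$

The families $J_j$, $M_j-J_j$ and $U_j$ are cheap.

**Lemma 7** $\ \tfrac14U_j\preccurlyeq G_j\preccurlyeq18\,U_j$.

*Proof* Put $f_j:=p_j-M_j\psi$, so that $G_j=f_j(1-H_j)+p_jH_j$. Within one class, the $f_j$ lie in a space of bounded dimension. They vanish on $Z_j^+$, and $-4\epsilon M_j\le f_j\le M_j$ by Lemma 6. Proposition 1(b) gives

$$-64\epsilon\,U_j\preccurlyeq f_j\preccurlyeq16\,U_j.$$

The same bounds hold for $f_j(1-H_j)$, because $1-H_j$ and $U_jH_j$ are cheap. Next apply Proposition 1(a) to $p_j-M_j/2$ and $2M_j-p_j$ on the support of each indicator in $H_j$. This gives $\frac12U_j\preccurlyeq p_jH_j\preccurlyeq2U_j$. Adding the two pairs of bounds proves the lemma. □

For distinct $i,j\in I$, define a shell $W_{ij}$ according to two cases.

**Case 1** *$K_j\subseteq\operatorname{top}(P_i)$. Then $W_{ij}:=Z_i$.*

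**Case 2** *$K_j\not\subseteq\operatorname{top}(P_i)$. Then $W_{ij}$ is the largest top cube that contains $K_i$ but not $K_j$.*

**Proposition 2** *Let $\chi$ range over a polylog list of indicators, $j$ over $I$, and $S$ over the subsets of $I\setminus\{j\}$ with $|S|<k$. Require that $\chi H_j$ vanish on $W_{ij}$ for all $i\in S$. Then the family $\chi G_j\prod_{i\in S}p_i$ is short.*

*Proof* The cubes $\operatorname{top}(P_i)$ of the indices in Case 1 all contain $K_j$, so they are nested. List these indices first, by increasing top cube, and then list those in Case 2.

Start with $\Phi:=\chi G_j$ and $V:=\chi U_j$. For each $i$ in turn, multiply $\Phi$ by $p_i$, and multiply $V$ by $E_i$ in Case 1 or by $D_i$ in Case 2. Thus $V$ stays cheap. We show that after $l$ steps

$$V/C\preccurlyeq\Phi\preccurlyeq CV,\qquad C:=18\cdot2^l.\tag{7}$$

In particular, $\Phi$ is short. Lemma 7 gives (7) for $l=0$. Put $C':=18\cdot2^k+2048\cdot4^k$, and fix $\epsilon$ so that $4nC'\epsilon\le2^{-k}/18$. Assume (7), and let $i$ be the next index.

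Suppose that $i$ is in Case 1, and write $P=P_i$ and $z=z_P$. We first prove, for each coordinate $a$, that

$$\pm(y-z)_a\,\Phi\preccurlyeq C'N_PV.\tag{8}$$

Define $\omega(y):=(y-z_{P'})/N_{P'}(y)$ if $y\in\operatorname{top}(P')\setminus\{z_{P'}\}$ for a path $P'$ of the same level as $P$. Otherwise put $\omega(y):=0$. Then $\|\omega\|\le1$, and $\omega$ depends only on the level. Write

$$y-z=N_P\,\omega+e.$$

The functions $N_P(1\pm\omega_a)$ are cheap, so

$$\pm N_P\,\omega_a\Phi\preccurlyeq N_P\Phi\preccurlyeq CN_PV.\tag{9}$$

The function $e_a$ vanishes on $\operatorname{top}(P)$, and $|e_a|\le2N_P$. Proposition 1(b), applied to one level at a time, gives $\pm e_a\preccurlyeq32N_PH_P$.

Let $t$ range over the indices already processed. Expanding $G_j=D_j-r_j^2-J_j$ and $p_t=D_t-r_t^2$ writes $\Phi$ as a signed sum of cheap functions. We multiply each of them by the bound on $\pm e_a$ and use that $M_j-J_j$ is cheap. This gives

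$$\pm e_a\Phi\preccurlyeq32\,N_PH_P\,\chi\,(D_j+r_j^2+M_j)\prod_t(D_t+r_t^2).\tag{10}$$

Let $\iota$ be an indicator occurring in $H_P$. It vanishes on $\operatorname{top}(P)$, which by our ordering contains $\operatorname{top}(P_j)$ and every $K_t$. Using Lemma 6(iii), we obtain

$$\iota\,(D_t+r_t^2)\preccurlyeq4\,\iota E_t,\qquad\iota\,(D_j+r_j^2+M_j)\preccurlyeq64\,U_j.$$

The first relation is Proposition 1(a). The second is Proposition 1(b) for $f_j=-\iota(D_j+r_j^2+M_j)$, with $\Omega'=\Omega$ and $\eta=4$. All factors on the right of (10) are cheap, so we may replace them one at a time and then average over $\iota$. The result is $\pm e_a\Phi\preccurlyeq2048\cdot4^kN_PV$. Together with (9), this proves (8).

The indicators in $\chi H_j$ vanish on $Z_i$. By Lemma 6(ii), Proposition 1(a) applies on their supports to $2\epsilon E_i-r_iN_P$. Hence $r_iN_PV\preccurlyeq2\epsilon E_iV$. With (6) and (8),

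$$\pm(p_i-E_i)\Phi\preccurlyeq4nC'\epsilon\,E_iV\preccurlyeq\tfrac1{2C}E_iV.$$

Adding this to $E_i$ times (7) gives (7) for the next step.

Now suppose that $i$ is in Case 2. The indicators in $\chi H_j$ vanish on $K_i$. By Lemma 6(iii), Proposition 1(a) applies on their supports to $\epsilon D_i-r_i^2$. Therefore

$$\pm(p_i-D_i)\Phi\preccurlyeq Cr_i^2V\preccurlyeq C\epsilon\,D_iV\preccurlyeq\tfrac1{2C}D_iV,$$

and we conclude in the same way. □

It remains to arrange the hypothesis of Proposition 2.

**Lemma 8** *Let $S\subseteq I$ be nonempty. Suppose that a set $A$ meets at most one of any two disjoint shells among the $W_{ii'}$ with distinct $i,i'\in S$. Then some $j\in S$ satisfies $A\cap W_{ij}\subseteq Z_j^+$ for all $i\in S\setminus\{j\}$.*

*Proof* We use induction on $|S|$, the case $|S|=1$ being trivial. Let $P$ be the path with the smallest top cube containing all $K_i$ with $i\in S$, if there is such a path. Put $W_i:=Z_i$ if $P_i=P$. Otherwise let $W_i$ be the largest top cube that contains $K_i$ but not all the cubes indexed by $S$.

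Two sets $W_i$ of the second kind are equal or disjoint, and they do not contain $z_P$. By the definitions, $W_{ii'}\subseteq W_i$, with equality unless $W_i$ and $W_{i'}$ are the same set of the second kind. In particular, each $W_i$ is one of the $W_{ii'}$. So the sets $W_i$ that meet $A$ intersect pairwise.

If none of them meets $A$, any $j$ works.

If a set of the first kind meets $A$, choose $j$ with $W_j=Z_j$ maximal among these. Let $W_i$ meet $A$, so that it also meets $Z_j$. If $W_i$ is of the first kind, it lies in $Z_j$ or crosses it. If it is of the second kind, it lies in $Z_j$: it is a dyadic cube missing $z_P$, while $K_j$ and any hole of $Z_j$ contain $z_P$. In both cases $W_i\subseteq Z_j^+$.

Otherwise $A$ meets exactly one set $W$, which is of the second kind. Apply the induction hypothesis to the proper subset $\{i\in S:W_i=W\}$. For all other $i$, the set $A\cap W_{ij}$ is empty. □

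We can now prove the theorem on products and the main result (Theorem 2).

**Theorem 1** *Fix $n$ and $k$. For any $m$ pairwise disjoint open balls in $\mathbb R^n$, the products of at most $k$ of the $p_i$ form a short family on $\Omega$.*

*Proof* We use induction on the number of factors, starting from the empty product. Since $p_i^2$ is a multiplier, we may assume that the factors have distinct indices. As explained above, we may also assume that these form a set $S\subseteq I$.

Apply Lemma 5(ii) to the zones and top cubes. For each disjoint pair among the $W_{ii'}$ with $i,i'\in S$, take a separating indicator. The common refinement of these boundedly many indicators writes $1$ as a sum of indicators $\chi$, all from one polylog list. The support of each $\chi$ satisfies the hypothesis of Lemma 8.

Let $j$ be the index provided by that lemma. Since $H_j$ vanishes on $Z_j^+$, the function $\chi H_j$ vanishes on every $W_{ij}$ with $i\in S\setminus\{j\}$. Now

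$$\chi\prod_{i\in S}p_i=\chi J_j\prod_{i\in S\setminus\{j\}}p_i+\chi G_j\prod_{i\in S\setminus\{j\}}p_i.$$

The first term is short by induction, and the second by Proposition 2. Sum over $\chi$. □

**Theorem 2** *There are an absolute constant $\gamma$ and constants $C_n$ such that, under Assumption 1 and for $m\ge2$, the hull $\mathcal C(T_m)$ has a formulation of size at most $C_n\sqrt m\,\log^\gamma m$ with blocks of order at most $C_n$.*

*Proof* Remove redundant constraints one at a time. The claim is trivial if fewer than two remain or if $\mathcal F(T_m)$ is a point. Otherwise Lemma 2 applies, and $x(\Omega)=\mathcal F(T_m)$.

The set $\mathcal F(R_m)$ is defined by linearizing four kinds of functions: squares of affine functions, $1-\|x\|^2$, the products $\ell_i(x)(1-u^Tx)$ with $\|u\|=1$, and the products $\ell_i\ell_j$. Substitute $x=x(y)$ and multiply by $\zeta_0^2$. We obtain, respectively, multipliers, one nonnegative function, multipliers times $p_i$, and positive multiples of $p_ip_j$. Here we use that a nonnegative quadratic polynomial is a sum of squares.

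By Theorem 1 with $k=2$, this family is short, and it remains so after division by $\zeta_0^2$. Lemma 3, with $\varphi(y)=(x(y),x(y)x(y)^T)$, gives a formulation of the required size for a convex set between $\mathcal C(T_m)$ and $\mathcal F(R_m)$. By Lemma 1 the three sets coincide. □

The exponent $1/2$ cannot be improved, whatever the orders of the blocks. The proof counts parameters, as in [9,11]. For $n\ge2$, take all $b_i=1$, and let $\mathcal D$ be the set of $(a_1,\dots,a_m)$ for which all $\|a_i\|>1$ and the caps $\{x:\|x\|\le1,\ a_i^Tx\ge1\}$ are pairwise disjoint. This is a nonempty open subset of $\mathbb R^{nm}$, and its members satisfy Assumption 1.

**Theorem 3** *For almost all data in $\mathcal D$, every formulation of $\mathcal C(T_m)$ has size at least $\sqrt{nm}-n-1$.*

*Proof* A formulation of size $s$ projects to a formulation of $\mathcal F(T_m)$ with the same blocks. Its affine subspace lies in $\mathbb R^{n+s}$, so it is specified by $(n+s)(n+s+1)$ coefficients.

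Fix the block orders. By the Tarski–Seidenberg theorem, the pairs of coefficients and data that describe the same set form a semialgebraic set. Each choice of coefficients occurs with at most $m!$ data, because $\mathcal F(T_m)$ determines the $a_i$ up to order. The data that occur therefore form a semialgebraic set of dimension at most $(n+s)(n+s+1)$. If $s<\sqrt{nm}-n-1$, this dimension is less than $nm$. There are only finitely many choices of block orders with such $s$. □

## 5 An extension

The compression does not depend on the exactness of $(R_m)$, and it survives a bounded amount of intersection. Fix an integer $\rho$.

**Assumption 2** Some point satisfies all constraints of $(T_m)$ strictly, and no point of the unit ball violates more than $\rho$ linear constraints.

**Proposition 3** *Theorem 1 holds for families of open balls of depth at most $\rho$, with constants depending also on $\rho$. Consequently, for fixed $n$ and $\rho$ and under Assumption 2, some convex set between $\mathcal C(T_m)$ and $\mathcal F(R_m)$ has a formulation of size $O(\sqrt m\,\log^\gamma m)$.*

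*Proof* Disjointness was used twice in proving Theorem 1. The first use is the volume comparison in Lemma 6(iv), which now loses a factor $\rho$. The second is the fact that $z_P\in\Omega$.

Each path $P$ now has at most $\rho$ exceptional indices $i$, namely those with $P_i=P$ and $z_P\in B_i$. For these put $Z_i:=K_i$ and $M_i:=D_i$. This has the form required by Proposition 1, with $w_i=c_i$ and zero offsets. We have $0\le p_i\le M_i$ on $\Omega$. Outside $K_i$ we have $r_i^2\le\epsilon D_i/2$, hence $p_i\ge(1-4\epsilon)M_i$ and $D_i+r_i^2+M_i\le4M_i$.

Lemmas 7 and 8 are therefore unchanged, as is the role of the index $j$ in Proposition 2. In that proposition, an exceptional $i\in S$ has $W_{ij}\supseteq K_i$, so we list it with the indices in Case 2 and treat it like them. This proves the first claim.

Under Assumption 2, the change of variables in Lemma 2 turns each constraint that cuts the unit ball into an open ball, and these balls have depth at most $\rho$. Every other constraint becomes a multiplier. The proof of Theorem 2, without its first paragraph and last sentence, gives the second claim. □

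We close with an application of Theorem 1 that uses more than two factors. The convex hull of $m$ points on the moment curve in $\mathbb R^d$ is a cyclic polytope, with $\Theta(m^{\lfloor d/2\rfloor})$ facets for fixed $d$. Linear formulations of polylogarithmic size are known when the parameters of the points are equally spaced [4]. Our bound holds for arbitrary points.

**Corollary 1** *Fix $d$, and let $T\subset\mathbb R$ be a union of $m\ge2$ disjoint compact intervals, possibly single points. Then $\operatorname{conv}\{(t,t^2,\dots,t^d):t\in T\}$ has a semidefinite formulation of size $O(\sqrt m\,\log^\gamma m)$, where the constant and $\gamma$ depend only on $d$.*

*Proof* The bounded gaps of $T$ are disjoint open balls $B_i$ in $\mathbb R$. Let $f$ be a polynomial of degree at most $d$ that is positive on $T$. It has an even number of roots in each gap, counted with multiplicity. So it is a positive constant times a product of factors of three kinds.

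Quadratic factors without real roots are multipliers. Linear factors that are positive on $\operatorname{conv}T$ are nonnegative combinations of $t-\min T$ and $\max T-t$. Monic quadratic factors with both roots in $B_i$ are nonnegative wherever $p_i\ge0$, so by the S-lemma each is a multiplier plus a nonnegative multiple of $p_i$.

By Theorem 1, these polynomials $f$ form a short family on $T$. Lemma 3 holds with $T$ in place of $\Omega$, by the same proof. It gives a convex set that contains the hull and satisfies the linearization of every such $f$. Since the hull is compact, the two sets are equal. □
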